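# Deterministic Primal-Dual Policy Search for Linear Systems with Arbitrary Disturbances: An Approximation Scheme for Power Costs and Relaxed Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of near-optimal deterministic policies for a known linear system driven by observed, additive, exogenous disturbances. The disturbances may be non-Gaussian and arbitrarily dependent over time, and their law is accessed only through a conditional simulator. We first treat costs that are sums of powers of linear outputs, with exponents in $[P/(P-1),P]$. We give a primal-dual method whose expected cost is within a factor $1+\delta$ of the best causal policy after $\mathrm{poly}(P/\delta)$ iterations, regardless of the horizon, the dimension and the conditioning. Over a horizon $T$, the policy uses $T^{\mathrm{poly}(P/\delta)}$ simulator calls and finite-dimensional convex solves, which is polynomial for fixed $P$ and $\delta$. We then treat feasible regulation problems with quadratic and absolute-value costs, box constraints and an expectation constraint. When the system gain and the fourth moments are polynomially bounded, quasi-polynomially many such operations meet all specifications up to any fixed factor $1+\delta$, with inverse-polynomial additive cost error and failure probability. No critic, policy parametrization, mixing or independence assumption is needed.

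## 1 Introduction

Constrained Markov decision processes (MDPs) in continuous spaces are a common model for control under physical limits. Rozada, Ding, Marques and Ribeiro (2024) asked how to compute optimal *deterministic* policies for them. Their running example is the constrained regulator, which has linear dynamics, additive noise, box constraints and a budget on a second cost. Their sample-based guarantee requires a concave linear critic with small error at every iteration. It leaves open whether the regulator itself can be solved efficiently when no such critic is supplied.

Two difficulties stand in the way. First, dynamic programming scales exponentially with the state dimension, and scenario trees scale exponentially with the horizon. Second, although a few gradient steps in policy space can be evaluated by nested simulation, the work is exponential in the number of steps. The usual bounds on that number grow with the condition number, which is already polynomial in the horizon for a double integrator.

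We remove the dependence on conditioning. A policy is represented by its successive revisions of a plan, and causality then says that each revision lies in a known subspace. Martingale inequalities compare the cost with the accumulated squared revisions, which can be balanced greedily along a trajectory. We make three contributions.

1. We give a sweep that produces a crude primal solution together with a dual certificate. Its loss depends only on the cost exponents (Lemma 5).
2. For sums of powers with exponents in $[P/(P-1),P]$, we combine $\mathrm{poly}(P/\delta)$ sweeps into a $(1+\delta)$-approximation in expectation. The only assumption on the disturbance law is access to a conditional simulator (Theorem 1).
3. We obtain a quasi-polynomial scheme for feasible constrained regulators with polynomially bounded gain and moments, when the specifications may be relaxed by a factor $1+\delta$ and a small tolerance (Theorem 2).

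**Related work.** Rozada et al. (2024) and Montenegro et al. (2025) give model-free guarantees for deterministic policies under critic or gradient-domination assumptions. They allow nonlinear dynamics and have polynomial dependence on the accuracy. Our results need known linear dynamics and are exponential in $\mathrm{poly}(1/\delta)$, but they compete with all causal policies without such assumptions. Tractable stochastic predictive control usually optimizes over a prescribed feedback class (Chatterjee, Hokayem and Lygeros, 2009).

The exponential dependence of multistage sampling bounds on the horizon is discussed by Shapiro and Nemirovski (2005). The scheme of Swamy and Shmoys (2012) fixes the number of stages. The bounds of Lan (2022) and Leclère (2026) for stochastic dual dynamic programming concern stagewise independent noise.

The closest work evaluates a bounded number of iterations by nested simulation. This includes Chen and Goldberg (2018) for optimal stopping, Cetin et al. (2025) for correlated online packing, and Zhang and Jaillet (2025) for multistage mirror descent. We borrow that device. In the gradient-based schemes, the iteration count depends on Lipschitz or smoothness constants relative to an additive accuracy. To our knowledge, no earlier method gives a multiplicative guarantee for our problem with an iteration count independent of the system and the disturbance law.

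Several other ingredients have precedents. Planning through forecast revisions appears in Graves, Kletter and Hetzel (1998). Our sweep adapts greedy $L_p$ load balancing (Awerbuch et al., 1995), with weights familiar from proofs of martingale duality (Garsia, 1973). Improving a crude primal-dual solver by iteration follows Sherman (2017) and Zuzic (2023). Freezing simulation seeds is due to Ng and Jordan (2000).

## 2 Preliminaries

An exogenous process $\omega=(\omega_1,\dots,\omega_T)$, $T\ge2$, takes values in standard Borel spaces. A *policy* is a sequence of measurable maps $a_t=a_t(\omega_{1:t})\in\mathbb R^{d_a}$. Its *output* is
$$x=\xi(\omega)+\sum_{t=1}^T M_ta_t\in\mathbb R^N, \tag{1}$$
where the matrices $M_t$ and the measurable map $\xi$ are known. Any list of affine functions of the states and inputs of a linear system with additive disturbances has this form. A disturbance that arrives after the last decision is modeled by taking $M_T=0$.

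Fix $P\ge2$ and exponents $p_i\in[P/(P-1),P]$. The conjugate exponents $q_i=p_i/(p_i-1)$ lie in the same interval. We consider
$$F^\star:=\inf_{\text{policies}}F(x),\qquad F(x):=\mathbb E\sum_{i=1}^N\frac{|x_i|^{p_i}}{p_i}. \tag{2}$$
Nonnegative deterministic weights, including discount factors, can be absorbed into the rows of (1). Randomized policies do not lower $F^\star$, since their randomness can be fixed.

**Assumption 1 (Conditional simulator).** For $0\le t\le T$ we can evaluate a measurable map $S_t(\omega_{1:t},\sigma)$ that returns a full path beginning with $\omega_{1:t}$. For a random seed $\sigma$, this path has the conditional law of $\omega$ given $\omega_{1:t}$.

For an observed Markov disturbance state, a simulator call is an ordinary rollout. An *operation* means a simulator call, including the evaluation of $\xi$, or the exact solution of an explicit finite-dimensional convex program. The remaining arithmetic is polynomial in the dimensions per operation.

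### 2.1 Plan Revisions

Let $U_t$ be the column space of $[M_t\ \cdots\ M_T]$. It contains the output changes that can still be made at time $t$. A batch of independent seeds $\sigma_1,\dots,\sigma_n$ defines the forecasts
$$\widehat E_tf(\omega):=\frac1n\sum_{l=1}^n f\big(S_t(\omega_{1:t},\sigma_l)\big),\qquad 1\le t\le T .$$
We use the convention $\widehat E_0:=0$ and set $\widehat\Delta_t:=\widehat E_t-\widehat E_{t-1}$. Since $\widehat E_T$ is the identity, $\sum_t\widehat\Delta_tf=f$.

**Lemma 1 (Plan revisions).**

(a) If each $u_t\in U_t$ is a measurable function of $\omega_{1:t}$, then $\xi+\sum_tu_t$ is the output of a policy.

(b) If $x$ is the output of a policy, then $\widehat\Delta_t(x-\xi)\in U_t$ on every path.

*Proof.* For (a), use a pseudo-inverse to write $u_t=\sum_{j\ge t}M_ja_{t,j}$, and play $a_j=\sum_{t\le j}a_{t,j}$. For (b), an action $a_j$ with $j<t$ is unchanged by both $\widehat E_t$ and $\widehat E_{t-1}$, so $\widehat\Delta_ta_j=0$. ∎

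### 2.2 Constrained Regulation Problem

Let $s_1=w_1$ and $s_{t+1}=B_0s_t+B_1a_t+w_{t+1}$, where $w_t$ is a known function of $\omega_{1:t}$. Given matrices $H_j,H_j'$, define
$$J_j(a):=\mathbb E\sum_{t=1}^T\gamma^{t}\Big(\|H_j(s_t,a_t)\|_2^2+\|H_j'(s_t,a_t)\|_1\Big),\qquad j=1,2,$$
where $\gamma\in(0,1]$. The regulation problem is
$$J^\star:=\inf_a J_1(a)\quad\text{s.t.}\quad J_2(a)\le\beta,\qquad \|a_t\|_\infty\le1,\quad \|Cs_t\|_\infty\le1\ \text{ a.s. for all }t. \tag{3}$$
This is a finite-horizon version of the example of Rozada et al. (2024), with a coordinate box on the inputs and a general disturbance law. It includes the absolute-value penalties of their navigation experiment. Taking $C=0$ removes the state constraint.

## 3 Method and Theory

Let $I_+=\{i:p_i\ge2\}$ and $I_-=\{i:p_i<2\}$. On $I_+$ the cost is smooth, and we maintain a price $y$. On $I_-$ the conjugate of the cost is smooth, and we maintain a target $v$. Both are functions of the whole path. They are never stored, and are evaluated recursively when needed.

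### 3.1 Deterministic Policy Search Method

For $\delta\in(0,1]$, set
$$\alpha=\frac{\delta}{20P},\quad \Gamma=\frac{P^7}{\alpha},\quad G=P^3\Gamma,\quad b=\frac{3PG^2}{\alpha},\quad K=\Big\lceil\frac b\alpha\Big\rceil,\quad n=\Big\lceil\Big(\frac{2\sqrt P\,TG}{\alpha}\Big)^{P}\Big\rceil .$$
Let $\theta_i=\alpha P^{-3}\Gamma^{1-p_i}$ on $I_+$ and $\theta_i=\Gamma$ on $I_-$. Write $u^{\langle r\rangle}=\operatorname{sign}(u)|u|^r$.

For each round $k=1,\dots,K$, draw two independent batches of $n$ seeds and keep them fixed. They define forecast operators $\widehat E_t$ and $\widetilde E_t$ as in Section 2.1. Round $k$ has four steps. We omit the index $k$ when it is clear.

**Step 1 (Price and target).** Set $y_i^k=0$ on $I_-$ and $v_i^k=0$ on $I_+$. On the other coordinates, set
$$y_i^k=\Big(\frac{\sum_{j<k}e_i^j}{b+k}\Big)^{\langle p_i-1\rangle}\ (i\in I_+),\qquad v_i^k=\Big(\frac{\sum_{j<k}z_i^j}{b+k}\Big)^{\langle q_i-1\rangle}\ (i\in I_-). \tag{4}$$

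**Step 2 (Sweep).** Start from loads $\ell_0=0$. For $t=1,\dots,T$, set
$$d_t=\operatorname*{argmin}_{d\,\in\,\widehat\Delta_t(\xi-v)+U_t}\ \langle\widehat\Delta_ty,d\rangle+\sum_i\frac{\theta_i}{p_i}\big(\ell_{t-1,i}+d_i^2\big)^{p_i/2}, \tag{5}$$
$$\ell_{t,i}=\ell_{t-1,i}+d_{t,i}^2,\qquad \zeta_{t,i}=\theta_i\,\ell_{t,i}^{\,p_i/2-1}d_{t,i},$$
with $\zeta_{t,i}=0$ if $\ell_{t,i}=0$.

**Step 3 (Centering).** Set
$$e^k=\sum_t\big(d_t-\widetilde E_{t-1}d_t\big),\qquad z^k=\sum_t\big(\zeta_t-\widetilde E_{t-1}\zeta_t\big). \tag{6}$$

**Step 4 (Revision).** Let $c_t^k$ minimize $\sum_i|Tc_i/\alpha|^{p_i}/p_i$ over $c\in\widetilde E_{t-1}d_t+U_t$. Set
$$u_t^k=\big(d_t-\widehat\Delta_t(\xi-v)\big)+\big(c_t^k-\widetilde E_{t-1}d_t\big).$$

Both minimizations have strictly convex, continuously differentiable and coercive objectives. Their minimizers are therefore unique and measurable. Each $u_t^k$ lies in $U_t$ and can be computed from $\omega_{1:t}$.

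The method returns the policy of Lemma 1(a) with $u_t=K^{-1}\sum_ku_t^k$. It is deterministic once the seeds are drawn. By telescoping, its output is
$$\bar x=\frac1K\sum_{k=1}^K\Big(v^k+e^k+\sum_tc_t^k\Big). \tag{7}$$

### 3.2 Non-Asymptotic Convergence

**Theorem 1 (Approximation scheme).** Let Assumption 1 hold and let $p_i\in[P/(P-1),P]$ for all $i$. After $K=O(P^{25}\delta^{-4})$ rounds, the returned policy satisfies
$$\mathbb E_{\rm seeds}\,F(\bar x)\le(1+\delta)F^\star .$$
Running the policy along a path takes at most $(TP/\delta)^{O(PK)}$ operations.

The proof is in Appendix B.1. The operation count does not involve $N$, $d_a$, the matrices $M_t$ or the law of $\omega$. The system may be unstable, and the method does not need to know $F^\star$. For example, with quadratic-plus-quartic costs and any fixed accuracy, the count is polynomial in the horizon.

Since $F(\bar x)\ge F^\star$ for all seeds, Markov's inequality also applies. Running the method at accuracy $\delta/10$ gives a $(1+\delta)$-optimal deterministic policy with probability at least $0.9$.

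## 4 Box and Expectation Constraints

A box that may be enlarged by a factor $1+\delta$ can be enforced by a power of logarithmic order. An absolute value is well approximated by the conjugate of such a power. Because $K$ is polynomial in $P$, Theorem 1 remains useful at these exponents.

Stack the discounted cost outputs, the inputs and the vectors $Cs_t$ of Problem (3) into $x=\xi+Ma\in\mathbb R^N$.

**Assumption 2 (Feasibility and scale).** Problem (3) is feasible. For the target tolerance $\varepsilon\in(0,1)$, we know a number
$$\kappa\ge\max\big\{N,\ T,\ \|M\|_{\rm op},\ (\mathbb E\|\xi\|_2^4)^{1/4},\ 1/\varepsilon\big\}.$$

**Theorem 2 (Constrained regulation).** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1]$. Using $\exp(\mathrm{poly}(1/\delta,\log\kappa))$ operations, one can find, with probability at least $1-\varepsilon$, a deterministic policy such that
$$J_1(a)\le(1+\delta)J^\star+\varepsilon,\qquad J_2(a)\le(1+\delta)\beta+\varepsilon,$$
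$$\max_t\|a_t\|_\infty\le1+\delta\ \text{ on every path},\qquad \Pr\big(\max_t\|Cs_t\|_\infty>1+\delta\big)\le\varepsilon .$$
The same operation bound holds for running the policy.

The proof is in Appendix B.2. No Slater condition is needed. Suppose that the data, the disturbance fourth moments, $1/\varepsilon$ and $\max_{t\le T}\|B_0^t\|$ are polynomial in the horizon and dimensions. Then so is $\kappa$, and the bound is quasi-polynomial for each fixed $\delta$. This covers marginally stable systems such as the double integrator.

## 5 Concluding Remarks

For known linear dynamics and power costs with a fixed exponent range, any fixed relative accuracy is attainable with polynomially many conditional simulations, under every exogenous disturbance law. Under Assumption 2, slightly relaxed constraints raise the count to a quasi-polynomial in $\kappa$.

The exponents are not optimized, and the method is not practical as stated. Its policies depend on the history. We do not obtain a polynomial bound for boxes or a guarantee without slack, and the argument does not cover random system matrices. Whether fixed slack permits a polynomial bound is left open.

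## A Supporting Lemmas

In this appendix and in Appendix B.1, expectations, $L^r$ norms $\|\cdot\|_r$ and the functional $F$ are taken jointly over $\omega$ and all seeds. For $t\ge1$, $E_t$ denotes conditional expectation given $\omega_{1:t}$ and all seeds. We set $E_0:=0$ and $\Delta_t:=E_t-E_{t-1}$. The exponent $r$ lies in $[P/(P-1),P]$, and $r'$ is its conjugate. Put
$$\eta:=2\sqrt P\,n^{-1/P},\qquad \tau:=T\eta\le\alpha/G .$$

**Lemma 2 (Centering).** If the real variables $f_t\in L^r$ are adapted, then
$$\Big\|\sum_t(f_t-E_{t-1}f_t)\Big\|_r\le P^2\Big\|\Big(\sum_tf_t^2\Big)^{1/2}\Big\|_r .$$

*Proof.* We use two classical inequalities.

- For martingale differences $m_t$, $\|\sum m_t\|_r\le(\max(r,r')-1)\|(\sum m_t^2)^{1/2}\|_r$ (Burkholder, 1988).
- For $h_t\ge0$ and $\rho\ge1$, $\|\sum E_{t-1}h_t\|_\rho\le\rho\|\sum h_t\|_\rho$. This is the dual of Doob's inequality (Garsia, 1973).

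For $r\ge2$, Jensen's inequality and the second fact with $\rho=r/2$ show that $(f_t)\mapsto(E_{t-1}f_t)$ has norm at most $\sqrt{P/2}$ on $L^r(\ell_2)$. The map is self-adjoint, so the same bound holds for $r<2$. This is Stein's inequality. The first fact now gives the constant $(P-1)(1+\sqrt{P/2})\le P^2$. ∎

**Lemma 3 (Sampling).** If $f\in L^r$ does not depend on the seeds defining $\widehat E_t$, then
$$\|\widehat E_tf\|_r\le\|f\|_r,\qquad \|\widehat E_tf-E_tf\|_r\le\eta\|f\|_r .$$
The same holds for $\widetilde E_t$.

*Proof.* The case $t=0$ is trivial. Otherwise, each sampled value $f_l$ has the law of $f$, which gives the first bound. Given $\omega_{1:t}$ and the other seeds, the $f_l$ are i.i.d. with mean $E_tf$. Symmetrization and Khintchine's inequality give
$$\Big\|\sum_l(f_l-E_tf)\Big\|_r\le2\sqrt P\,\Big\|\Big(\sum_lf_l^2\Big)^{1/2}\Big\|_r\le2\sqrt P\,n^{\max(1/2,1/r)}\|f\|_r .$$
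Divide by $n$ and use $\max(1/2,1/r)\le1-1/P$. ∎

**Lemma 4 (Following the leader).** Let $2\le r\le P$, $\psi(f)=\|f\|_r^r/r$ and $\psi^*(m)=\|m\|_{r'}^{r'}/r'$. Given $f^1,\dots,f^K\in L^r$, put $A_k=\sum_{j\le k}f^j$, $b_k=b+k$ and $m^k=(A_{k-1}/b_k)^{\langle r-1\rangle}$. Then
$$\sum_k\mathbb E[m^kf^k]\ \ge\ b_K\,\psi(A_K/b_K)+(1-\alpha)\sum_k\psi^*(m^k)-\sum_k\big(\|f^k\|_r/G\big)^r .$$

*Proof.* Let $\rho=\|A_{k-1}\|_r/b_k$ and $\mu=\max(\rho,\|f^k\|_r/G)$. Taylor's formula and Hölder's inequality give
$$b_k\psi(A_k/b_k)\le b_k\psi(A_{k-1}/b_k)+\mathbb E[m^kf^k]+R_k,$$
where
$$R_k=\frac P{2b}\Big(\rho+\frac{\|f^k\|_r}b\Big)^{r-2}\|f^k\|_r^2\le\frac{PG^2}{2b}\Big(1+\frac Gb\Big)^P\mu^r\le\frac\alpha2\mu^r .$$
The last step uses $G/b\le1/P$. Since $\rho^r=r'\psi^*(m^k)\le2\psi^*(m^k)$, we have
$$R_k\le\alpha\psi^*(m^k)+(\|f^k\|_r/G)^r.$$
Young's inequality and its equality case give
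$$b_k\psi(A_{k-1}/b_k)=\mathbb E[m^kA_{k-1}]-b_k\psi^*(m^k)\le b_{k-1}\psi(A_{k-1}/b_{k-1})-\psi^*(m^k).$$
Combine these bounds and sum over $k$. ∎

The next lemma is the source of the independence from conditioning. The system enters it only through an orthogonality relation.

**Lemma 5 (One sweep).** Let $x^*$ be the output of any fixed policy with $F(x^*)<\infty$. In a given round, put $h=x^*-v$ and $L_i=\|\ell_{T,i}^{1/2}\|_{p_i}$. Then $L_i<\infty$ and
$$\|e_i\|_{p_i}\le P^3L_i,\qquad \|z_i\|_{q_i}\le P^3\theta_iL_i^{p_i-1}. \tag{8}$$
Moreover $\sum_iD_i\le0$, where, omitting the index $i$,
$$D:=\mathbb E[y(e-h)]-\mathbb E[zh]+\frac{2\theta}PL^p-\tau\Big(8\|y\|_q\big(L+\|h\|_p\big)+P^3\theta L^{p-1}\|h\|_p\Big). \tag{9}$$

*Proof.* **Integrability.** By Lemma 1(b), $\widehat\Delta_th$ is feasible in (5). Suppose that $y_i\in L^{q_i}$ and $v_i\in L^{p_i}$ for all $i$. Compare the objective at $d_t$ and at $\widehat\Delta_th$, and use Young's inequality to absorb the linear term. Induction on $t$ gives $d_{t,i}\in L^{p_i}$. The bounds (8), proved next, together with (4) carry the supposition to the following round. It holds in round one because $y=v=0$.

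**Norm bounds.** Fix a coordinate. Monotonicity of $\ell_t$ and comparison with integrals give, on every path,
$$\sum_t\zeta_t^2=\theta^2\sum_t\ell_t^{p-2}(\ell_t-\ell_{t-1})\le\theta^2\max\Big(1,\frac1{p-1}\Big)\ell_T^{p-1}\le\theta^2P\,\ell_T^{p-1},$$
$$\sum_t\zeta_td_t=\theta\sum_t\ell_t^{p/2-1}(\ell_t-\ell_{t-1})\ge\theta\min\Big(1,\frac2p\Big)\ell_T^{p/2}\ge\frac{2\theta}P\ell_T^{p/2}. \tag{10}$$
Terms with $\ell_t=0$ are read as zero. Since $(p-1)q=p$, the first bound yields
$$\Big\|\Big(\sum_t\zeta_t^2\Big)^{1/2}\Big\|_q\le Z:=\theta\sqrt P\,L^{p-1}.$$
In particular $\|\zeta_t\|_q\le Z$, and also $\|d_t\|_p\le L$.

Define $e^\circ,z^\circ$ by (6) with $E_{t-1}$ in place of $\widetilde E_{t-1}$. The sweep does not use the second seed batch, so Lemmas 2 and 3 give
$$\|e^\circ\|_p\le P^2L,\quad \|e-e^\circ\|_p\le\tau L,\quad \|z^\circ\|_q\le P^2Z,\quad \|z-z^\circ\|_q\le\tau Z .$$
As $\tau\le1$ and $\sqrt P(P^2+1)\le P^3$, this proves (8).

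**Orthogonality.** The optimality condition of (5) is $\widehat\Delta_ty+\zeta_t\perp U_t$. Since $d_t-\widehat\Delta_th\in U_t$,
$$\sum_t\mathbb E\big\langle\widehat\Delta_ty+\zeta_t,\ d_t-\widehat\Delta_th\big\rangle=0. \tag{11}$$
In each coordinate, the tower property gives
$$\sum_t\mathbb E[\Delta_ty\,d_t]=\mathbb E[ye^\circ],\quad \sum_t\mathbb E[\Delta_ty\,\Delta_th]=\mathbb E[yh],\quad \sum_t\mathbb E[\zeta_t\Delta_th]=\mathbb E[z^\circ h].$$
Neither $y$ nor $h$ depends on the seeds of the current round. Applied to these functions, $\widehat\Delta_t-\Delta_t$ multiplies norms by at most $2\eta$, and $\widehat\Delta_t$ and $\Delta_t$ by at most $2$. Hölder's inequality then yields
$$\sum_t\mathbb E[\widehat\Delta_ty\,d_t]\ge\mathbb E[ye]-3\tau\|y\|_qL,$$
$$\sum_t\mathbb E[\widehat\Delta_ty\,\widehat\Delta_th]\le\mathbb E[yh]+8\tau\|y\|_q\|h\|_p,$$
$$\sum_t\mathbb E[\zeta_t\widehat\Delta_th]\le\mathbb E[zh]+3\tau Z\|h\|_p .$$
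Insert these bounds and (10) into (11), and use $3\sqrt P\le P^3$. ∎

## B Proofs

### B.1 Proof of Theorem 1

For the cost bound we may assume $F^\star<\infty$. Fix $x^*$ as in Lemma 5. We bound $K^{-1}\sum_kD_i^k$ from below, one coordinate at a time. Omit $i$, and write $\varphi(u)=u^p/p$, $\varphi^*(u)=u^q/q$ and $X=\|x^*\|_p$. Note that $b_K\le(1+\alpha)K$.

**Coordinates with $p\ge2$.** Here $v=0$ and $h=x^*$. Put $Y_k=\|y^k\|_q$ and $\lambda_k=L^{(k)}/\Gamma$, where $L^{(k)}$ is the value of $L$ in round $k$. The choice of $\theta$ and (8) give
$$\|e^k\|_p\le G\lambda_k,\qquad \|z^k\|_q\le P^3\theta (L^{(k)})^{p-1}=\alpha\lambda_k^{p-1},\qquad \frac{2\theta}P(L^{(k)})^p=2P^3\lambda_k^p\ge4\lambda_k^p .$$
By Young's inequality, $\mathbb E[z^kh]$ and the last error term of (9) together are at most
$$2\alpha\lambda_k^{p-1}X\le2\lambda_k^p+2\alpha\varphi(X).$$
Since $8\tau\Gamma\le\alpha$, the other error term is at most
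$$\alpha Y_k(\lambda_k+X)\le2\alpha\varphi^*(Y_k)+\lambda_k^p+\alpha\varphi(X).$$
Apply Lemma 4 with $r=p$, $f^k=e^k$ and $m^k=y^k$. The multiples of $\lambda_k^p$ cancel, leaving
$$\sum_kD^k\ge b_K\varphi\Big(\frac{\|\sum_ke^k\|_p}{b_K}\Big)+\sum_k\big[(1-3\alpha)\varphi^*(Y_k)-Y_kX\big]-3\alpha K\varphi(X).$$
By Young's inequality, each bracket is at least $-(1-3\alpha)^{1-p}\varphi(X)$. Define $W_i:=\varphi(\|K^{-1}\sum_ke^k\|_p)$. Then
$$\frac1K\sum_kD^k\ge(1+\alpha)^{-P}W_i-\big((1-3\alpha)^{-P}+3\alpha\big)\varphi(X). \tag{12}$$

**Coordinates with $p<2$.** Here $y=0$ and $\theta=\Gamma$. Put $V_k=\|v^k\|_p$ and $L_k=L^{(k)}$. By (8), $(\|z^k\|_q/G)^q\le L_k^p$. The error term in (9) is at most
$$\alpha L_k^{p-1}(X+V_k)\le L_k^p+\alpha\varphi(X)+\alpha\varphi(V_k).$$
Young's inequality also gives
$$\sum_k\mathbb E[z^kx^*]\le b_K\varphi^*\Big(\frac{\|\sum_kz^k\|_q}{b_K}\Big)+b_K\varphi(X).$$
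Apply Lemma 4 with $r=q$, $f^k=z^k$ and $m^k=v^k$. Since $2\Gamma/P-2\ge P^6/\alpha$, we obtain
$$\sum_kD^k\ge\sum_k\Big[(1-2\alpha)\varphi(V_k)+\frac{P^6}\alpha L_k^p\Big]-(1+2\alpha)K\varphi(X).$$
For $p\le2$, convexity gives $\varphi(V+P^3L)\le(1+\alpha)(\varphi(V)+P^6L^p/\alpha)$. Define $W_i:=K^{-1}\sum_k\varphi(V_k+P^3L_k)$. Then
$$\frac1K\sum_kD^k\ge\frac{1-2\alpha}{1+\alpha}W_i-(1+2\alpha)\varphi(X). \tag{13}$$

**Summing the coordinates.** Let $W=\sum_iW_i$, and recall that $P\alpha\le1/20$. The right sides of (12) and (13) are both at least $(1-2P\alpha)W_i-(1+6P\alpha)\varphi(X)$. Since $\sum_iD_i^k\le0$ in every round,
$$W\le\frac{1+6P\alpha}{1-2P\alpha}F(x^*)\le(1+9P\alpha)F(x^*).$$
Let $\tilde x=K^{-1}\sum_k(v^k+e^k)$. By (8) and convexity,
$$F(\tilde x)\le W,\qquad \frac1K\sum_kF(v^k)\le W.$$

**The corrections.** Because $d_t-\widehat\Delta_th\in U_t$ on every path, $\widetilde E_{t-1}\widehat\Delta_th$ is feasible in Step 4. Since $E_{t-1}\Delta_th=0$, Lemma 3 gives, in each coordinate,
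$$\|\widetilde E_{t-1}\widehat\Delta_th\|_p\le\|(\widetilde E_{t-1}-E_{t-1})\widehat\Delta_th\|_p+\|(\widehat\Delta_t-\Delta_t)h\|_p\le4\eta\|h\|_p .$$
We have $4T\eta/\alpha\le4/G\le\alpha/2$. Minimality of $c_t^k$ and convexity therefore give
$$F(Tc_t^k/\alpha)\le\frac\alpha2\big(F(x^*)+F(v^k)\big).$$
Let $\bar c=K^{-1}\sum_{k,t}c_t^k$. Averaging over $k$ and $t$ gives $F(\bar c/\alpha)\le2\alpha F(x^*)$. By (7), $\bar x=\tilde x+\bar c$. A last use of convexity yields
$$F(\bar x)\le(1+\alpha)^{P-1}\big(F(\tilde x)+\alpha F(\bar c/\alpha)\big)\le \exp(P\alpha)(1+10P\alpha)F(x^*)\le(1+\delta)F(x^*).$$
The method does not depend on $x^*$, so we may take the infimum over $x^*$.

**Operation count.** Let $O_k$ bound the work needed to evaluate all $e^j,z^j$ with $j\le k$ on one path, so that $O_0=0$. A sweep in round $k$ uses at most $Tn$ simulations, each followed by an evaluation of (4), and $T$ convex solves. Step 3 needs at most $Tn$ sweeps. Hence
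$$O_k\le O_{k-1}+(Tn)^2(O_{k-1}+3),$$
and $O_K\le(Tn)^{O(K)}$. The revisions $u_t^k$ need the same computations on the observed prefixes and $TK$ further solves. Finally, $n=(TP/\delta)^{O(P)}$. ∎

### B.2 Proof of Theorem 2

In this proof, $|\cdot|$ applied to a vector is the Euclidean norm. Put $R=20\kappa^4$. If all input coordinates are bounded by $2$, then $(\mathbb E|x|^4)^{1/4}\le3\kappa^2$. Each pathwise cost is at most $2|x|^2+N$, so its $L^2$ norm is at most $R$.

Fix a feasible policy $a^*$ with $J_1(a^*)\le J^\star+\varepsilon'$, where $\varepsilon'=\varepsilon/10$. Let $x^*$ be its output.

**One weighted problem.** Fix $\lambda\in[0,1]$ and $0<\nu\le\min(\delta,1/R)$. Write $J^\lambda=(1-\lambda)J_1+\lambda J_2$. We construct a policy $a^\lambda$ with inputs bounded by $1+\delta$ such that, on average over the seeds,
$$J^\lambda(a^\lambda)\le(1+\delta)J^\lambda(a^*)+\nu,\qquad \Pr\big(\max_t\|Cs_t\|_\infty>1+\delta\big)\le\nu. \tag{14}$$

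Choose $m=O(\delta^{-1}\log(1/\nu))$, $m\ge2$, such that
$$\nu^{-6/m}\le1+\delta/3,\qquad (1+\delta/4)^{-m}\le\nu^3,\qquad \Big(\frac{1+\delta/4}{1+\delta/2}\Big)^m\le\nu^{10}.$$
Build a surrogate cost $F$ from $J^\lambda$ as follows.

- Keep the squared terms.
- Replace each absolute value $|x_i|$ by $\nu^{-3/m}|x_i|^{1+1/m}$.
- Add $|x_i/(1+\delta/4)|^m$ for every box-constrained coordinate.

After rescaling rows, $F$ has the form (2) with $P=m+1$. For $u\ge0$,
$$u-\nu^3\le\nu^{-3/m}u^{1+1/m}\le\nu^{-6/m}(u+\nu^3u^2),$$
as one checks by splitting at $u=\nu^3$ and at $u=\nu^{-3}$. Hence $J^\lambda\le F+\nu^2$ for every policy, and
$$F(x^*)\le(1+\delta/3)J^\lambda(a^*)+3\nu^2.$$
Theorem 1 at accuracy $\delta/3$ gives an output $x$ with
$$\mathbb E_{\rm seeds}F(x)\le(1+\delta)J^\lambda(a^*)+4\nu^2\le3R .$$
For $u>1+\delta/2$ we have $u^2\le4\nu^{10}(u/(1+\delta/4))^m$. Therefore
$$\mathbb E\sum_{i\ \rm boxed}x_i^2\,\mathbf 1\{|x_i|>1+\delta/2\}\le12\nu^9 .$$

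Obtain $a^\lambda$ by clipping each input coordinate at $\pm(1+\delta/2)$. This is still a policy, because actions are functions of the exogenous history. Its output $x'$ satisfies $\mathbb E|x'-x|^2\le12\kappa^2\nu^9\le\nu^8$. By the Cauchy–Schwarz inequality, clipping raises the expected cost by at most $(6\kappa^2+\sqrt N)\nu^4\le\nu^3$. The total additive error is thus at most $5\nu^2+\nu^3\le\nu$. The probability of a state violation is at most $12\nu^9+4\nu^8/\delta^2\le\nu$. This proves (14).

**Combining the weighted problems.** Take a grid of values of $\lambda$ with mesh $\varepsilon'/(3R)$, and assume $\nu\le\varepsilon'$. By Markov's inequality, one draw of the seeds satisfies
$$J^\lambda(a^\lambda)\le(1+\delta)J^\lambda(a^*)+2\varepsilon'$$
with probability at least $\varepsilon'/(3R)$. Draw $\mathrm{poly}(\kappa)$ independent candidates per grid point, so that every grid point has such a candidate with probability at least $1-\varepsilon/3$. The total number $Q=\mathrm{poly}(\kappa)$ of candidates does not depend on $\nu$. We now set
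$$\nu=\min\{\delta,\ 1/R,\ \varepsilon^2/(10Q)\}.$$

On this event, for every $\lambda\in[0,1]$ some candidate $a^l$ satisfies $J^\lambda(a^l)-(1+\delta)J^\lambda(a^*)\le3\varepsilon'$. The minimax theorem gives a probability vector $\mu$ with
$$\sum_l\mu_lJ_j(a^l)\le(1+\delta)J_j(a^*)+3\varepsilon',\qquad j=1,2 .$$
By Chebyshev's inequality, $\mathrm{poly}(\kappa)$ rollouts give estimates $\hat J_j(a^l)$ that are all within $\varepsilon'$ of the truth with probability at least $1-\varepsilon/3$. Let $\hat\mu$ solve the following linear program over probability vectors:
$$\min\ \sum_l\hat\mu_l\hat J_1(a^l)\quad\text{s.t.}\quad\sum_l\hat\mu_l\hat J_2(a^l)\le(1+\delta)\beta+4\varepsilon'.$$
The vector $\mu$ is feasible for it. Return the deterministic policy $a=\sum_l\hat\mu_la^l$, which averages the *actions* of the candidates. Its inputs are bounded by $1+\delta$. By linearity of the dynamics and convexity of the costs,
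$$J_1(a)\le(1+\delta)J^\star+7\varepsilon',\qquad J_2(a)\le(1+\delta)\beta+5\varepsilon' .$$

The average can violate the relaxed state box only if some candidate does. The sum of the candidates' violation probabilities has expectation at most $Q\nu\le\varepsilon^2/10$. It is therefore at most $\varepsilon$ with probability at least $1-\varepsilon/10$.

The three failure probabilities sum to less than $\varepsilon$. The construction runs the policy of Theorem 1 $\mathrm{poly}(\kappa)$ times with $P=O(\delta^{-1}\log(\kappa/\delta))$, which gives the stated operation count. ∎
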